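\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\Aut}{\operatorname{Aut}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Automorphisms of derivative relaxations of general hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Louren\c{c}o proved that if all extreme rays of a regular hyperbolicity cone of degree $d$ have rank one, then for $1\le k\le d-3$ the automorphism group of its $k$-th derivative relaxation is the stabilizer of the direction of differentiation in the automorphism group of the cone. We remove the rank-one hypothesis. Let $r$ and $R$ be the smallest and largest ranks of an extreme ray with respect to the minimal polynomial. We prove the same formula for every regular hyperbolicity cone when $r\le k\le d-R-2$. For $2\le k\le d-R-2$ it always holds up to finite index, and it holds exactly unless the polynomial has multiplicity at least $k+2$ along a real set of codimension two. For $k=1$ the direction must be replaced by a subspace. The bound $d-R-2$ is optimal for all $d\ge R+2$. As applications, the formula holds for all polyhedral cones of dimension at least $k+3$ and all homogeneous cones of rank at least $k+3$.
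\end{abstract}

\section{Introduction}\label{sec:int}
The aim of this paper is to determine the automorphisms of derivative relaxations of hyperbolicity cones whose extreme rays have arbitrary rank. In conic optimization, the automorphism group of a cone governs symmetry reduction, and its dimension, the Lyapunov rank, counts the bilinear equations implied by complementarity \cite{GT14}. It is therefore useful to know which symmetries remain when a cone is replaced by a relaxation.

Let $p$ be a polynomial of degree $d$ on $\RR^n$ that is hyperbolic along $e$, and let $\Lambda_+$ be its hyperbolicity cone. The derivative relaxations $\Lambda_+^{(k)}$, studied by Renegar \cite{Re06}, are the hyperbolicity cones of the directional derivatives $D_e^kp$. Ito and Louren\c{c}o \cite[Theorem~3.15]{IL23} proved that
\begin{equation}\label{eq:main}
\Aut(\Lambda_+^{(k)})=G_e,\qquad\text{where}\quad G_e:=\{A\in\Aut(\Lambda_+)\mid A(\RR_+e)=\RR_+e\},
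\end{equation}
for $1\le k\le d-3$, provided that $\Lambda_+$ is regular and \emph{rank-one generated} (ROG), that is, each extreme ray has exactly one nonzero eigenvalue. They observed that \eqref{eq:main} fails for the three-dimensional $\ell_1$-cone and asked for which hyperbolicity cones it is valid \cite[Section~5]{IL23}.

Orlitzky related \eqref{eq:main} to Jordan automorphisms when $\Lambda_+$ is symmetric \cite{Or23}. More recently he identified the stabilizer of $e$, for suitable $p$ and $e$, with a group of isometries \cite{Or26}. Gouveia, Ito and Louren\c{c}o \cite{GIL24} showed that homogeneous cones need not be ROG, so the theorem of \cite{IL23} does not cover that class. We are not aware of an earlier extension of \eqref{eq:main} beyond ROG cones.

Let $\Lambda_+$ be any regular hyperbolicity cone, let $p$ be its minimal polynomial, and let $r$ and $R$ be the smallest and largest ranks of an extreme ray. We prove the following.
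\begin{itemize}
\item For $1\le k\le d-R-2$ we have $G_e\subseteq\Aut(\Lambda_+^{(k)})\subseteq\Aut(\Lambda_+)$, and \eqref{eq:main} holds whenever
\[
r\le k\le d-R-2;
\]
see Theorem~\ref{thm:main}. The polynomial of a ROG cone is minimal \cite[Proposition~3.5]{IL23}, so the theorem of Ito and Louren\c{c}o is the case $r=R=1$.
\item The same theorem treats the orders below $r$. For $2\le k\le d-R-2$, the group $G_e$ has finite index in $\Aut(\Lambda_+^{(k)})$. The index is one if the real points of multiplicity at least $k+2$ form a set of codimension at least three. For $k=1$ we give an exact formula in which $\RR_+e$ is replaced by a subspace.
\item The bound $d-R-2$ cannot be increased for any $d\ge R+2$ (Example~\ref{ex:polygon}), and the order $k=1$ does behave differently from the others (Example~\ref{ex:sdd}).
\item Formula \eqref{eq:main} holds for every regular polyhedral cone in $\RR^n$ when $1\le k\le n-3$, and for every regular homogeneous cone of rank $\rho$ when $1\le k\le\rho-3$ (Corollaries~\ref{cor:poly} and \ref{cor:hom}).
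\end{itemize}

As in \cite{IL23}, we show first that an automorphism of $\Lambda_+^{(k)}$ preserves $\Lambda_+$, and then that it preserves the direction. There, the first step uses faces of rank two, and the second combines G{\aa}rding's inequality with the minimality of $D_e^kp$. In general there are no faces of rank two and $D_e^kp$ is not minimal. Instead, we recover $\Lambda_+$ from the nonsmooth points of $\Lambda_+^{(k)}$, and then study when two directions can produce the same relaxation.

Section~\ref{sec:prel} collects background. Section~\ref{sec:aut} contains the main theorem and the examples, Section~\ref{sec:app} the applications, and Section~\ref{sec:open} the cases that remain open.

\section{Preliminaries}\label{sec:prel}
A closed convex cone $K\subseteq\RR^n$ is \emph{regular} if it is pointed and has nonempty interior. We write $\Aut(K)$ for the group of linear bijections $A$ with $AK=K$. The tangent cone at $z\in K$ is $T_zK:=\operatorname{cl}(K+\RR z)$. We call $z\in\partial K$ a \emph{corner} if it lies on more than one supporting hyperplane. Equivalently, the lineality space of $T_zK$ has codimension at least two.

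We use standard facts on semialgebraic sets \cite{BCR}. In particular, semialgebraic maps do not increase dimension, and the common real zeros of two coprime polynomials on $\RR^n$ form a set of dimension at most $n-2$.

\subsection{Hyperbolicity cones}
A homogeneous polynomial $p$ of degree $d$ is \emph{hyperbolic along $e$} if $p(e)>0$ and, for each $x\in\RR^n$,
\[
p(x+te)=p(e)\prod_{i=1}^d(t+\lambda_i(x))
\]
with real $\lambda_i(x)$, the \emph{eigenvalues} of $x$. The points with nonnegative eigenvalues form the closed convex cone $\Lambda_+=\Lambda_+(p,e)$, whose interior we denote by $\Lambda_{++}$. Let $\mult(x)$ be the number of zero eigenvalues, and put
\[
\rank(x):=d-\mult(x),\qquad M_j:=\{x\in\RR^n\mid\mult(x)\ge j\}.
\]

The polynomial $p$ is hyperbolic along each $f\in\Lambda_{++}$, with the same cone and the same multiplicities \cite[Theorem~3 and Proposition~22]{Re06}. Hence $\mult(x)$ is the order of vanishing of $p$ at $x$, and $\rank(x)$ is the degree in $t$ of the polynomial $(y,t)\mapsto p(y+tx)$. By continuity, the number of negative eigenvalues is also independent of $f$. The lineality space of $\Lambda_+$ consists of the points of rank zero, and all faces are exposed. The multiplicity is constant on the relative interior of a face and strictly larger on its relative boundary. For these three facts see \cite[Proposition~11, Theorems~23 and~26]{Re06}.

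\paragraph{Derivative relaxations}
Throughout, $k$ is an integer with $1\le k\le d-1$, and $m:=d-k$. Since the direction will vary, we write
\[
K_f:=\Lambda_+(D_f^kp,f)\qquad(f\in\Lambda_{++}),
\]
so that $K_e=\Lambda_+^{(k)}$. The cone $K_f$ depends only on the ray of $f$ and contains $\Lambda_+$. In particular, $D_f^kp$ is hyperbolic along $e$, and each line parallel to $e$ meets $\partial K_f$ exactly once.

\begin{lemma}[Renegar \cite{Re06}]\label{lem:rolle}
The following statements hold.
\begin{enumerate}[$(i)$]
\item If $D_e^{k-1}p(z)=D_e^kp(z)=0$, then $z\in M_{k+1}$. If $z$ has multiplicity $j\ge2$ with respect to $D_e^kp$, then $\mult(z)=k+j$.
\item A point of $\partial K_e$ belongs to $\Lambda_+$ if and only if it belongs to $M_{k+1}$.
\item If $\Lambda_+$ is regular and $k\le d-2$, then each proper face of $K_e$ of dimension at least two is a face of $\Lambda_+$.
\end{enumerate}
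\end{lemma}
Items $(i)$ and $(ii)$ follow from the interlacing of a real-rooted polynomial and its derivative, which shows that a multiple root of the derivative is a root of the polynomial. Item $(iii)$ is \cite[Proposition~24]{Re06}.

\paragraph{Localizations}
If $z\in\partial\Lambda_+$ has rank $\nu$, its \emph{localization} $p_z$ \cite{ABG70} is defined by
\begin{equation}\label{eq:loc}
p(y+sz)=s^\nu p_z(y)+\text{terms of lower degree in }s.
\end{equation}
It is homogeneous of degree $\mult(z)$ and invariant under translation by multiples of $z$. Its connection with tangent cones and derivative relaxations was used by Saunderson and Chandrasekaran \cite[Section~5]{SC23}. We include a proof of what we need.

\begin{lemma}\label{lem:loc}
Let $z\in\partial\Lambda_+$ and $f\in\Lambda_{++}$.
\begin{enumerate}[$(i)$]
\item The polynomial $p_z$ is hyperbolic along $f$. As $s\to\infty$, the smallest eigenvalue of $y+sz$ tends to the smallest eigenvalue of $y$ with respect to $p_z$.
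\item We have $T_z\Lambda_+=\Lambda_+(p_z,f)$. If $z\in M_{k+1}$, then $(D_f^kp)_z=D_f^kp_z$ and $T_zK_f=\Lambda_+(D_f^kp_z,f)$.
\item The rank of $x\in\Lambda_+$ with respect to $p_z$ is at most $\rank(x)$. If it is zero, then $z-\epsilon x\in\Lambda_+$ for some $\epsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $p_z(f)/p(f)$ is the product of the nonzero eigenvalues of $z$ along $f$, so it is positive. As $s\to\infty$, the largest $\nu$ eigenvalues of $y+sz$ tend to $+\infty$. By \eqref{eq:loc} and Hurwitz's theorem, the others converge to the roots of $t\mapsto p_z(y-tf)$. This proves $(i)$.

A point $y$ lies in $T_z\Lambda_+$ exactly when, for every $\epsilon>0$, we have $y+\epsilon f+sz\in\Lambda_+$ for large $s$. So $(i)$ gives the first claim of $(ii)$. Differentiating \eqref{eq:loc} gives $(D_f^kp)_z=D_f^kp_z$, and we then apply the first claim to $D_f^kp$.

Since $p_z=D_z^\nu p/\nu!$, its degree in the direction $x$ is at most that of $p$. If $x$ has rank zero with respect to $p_z$, then $\pm x\in T_z\Lambda_+$, so $x$ lies on every hyperplane supporting $\Lambda_+$ at $z$. Faces are exposed, so $x$ belongs to the face having $z$ in its relative interior. This proves $(iii)$.
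\end{proof}

\paragraph{Minimal polynomials}
We call $p$ \emph{minimal} if it has least degree among the hyperbolic polynomials defining $\Lambda_+$. Such a polynomial is unique up to a positive factor and divides every polynomial that vanishes on $\partial\Lambda_+$; see \cite[Lemma~2.1]{HV07} and \cite[Proposition~2.2 and Lemma~2.6]{GIL24}. In particular, it is square-free. A regular cone with minimal polynomial of degree $d\ge3$ has dimension $n\ge3$.

\begin{lemma}\label{lem:min}
Suppose that $p$ is minimal.
\begin{enumerate}[$(i)$]
\item The polynomials $p$ and $D_e^kp$ are coprime. In particular, $\dim M_2\le n-2$.
\item If $A\in\Aut(\Lambda_+)$, then $AK_e=K_{Ae}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $p$ is square-free, an irreducible common factor $g$ of $p$ and $D_ep$ would divide $D_eg$. This is impossible, because $D_eg$ has lower degree and does not vanish at $e$. Thus $\dim M_2\le n-2$, and the points of multiplicity one are dense in $\partial\Lambda_+$. By Lemma~\ref{lem:rolle}$(ii)$ they are interior to $K_e$, so $D_e^kp$ does not vanish at them. For any common factor $g$ of $p$ and $D_e^kp$, it follows that $p/g$ vanishes on $\partial\Lambda_+$. Hence $g$ is constant.

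For $(ii)$, uniqueness gives $p\circ A=\kappa p$ with $\kappa>0$, as in \cite[Proposition~2.6]{IL23}. Therefore $(D_{Ae}^kp)\circ A=\kappa D_e^kp$.
\end{proof}

\section{Derivative relaxations and their automorphisms}\label{sec:aut}
We first show that a relaxation of low enough order determines the cone, and then examine how far it determines the direction. For a regular cone $\Lambda_+$, the letters $r$ and $R$ always denote the smallest and largest ranks of a generator of an extreme ray. Note that $r$ is also the smallest rank of a nonzero point of $\Lambda_+$.

\subsection{Recovering the cone}
\begin{theorem}\label{thm:cone}
Suppose that $\Lambda_+$ is regular, $p$ is minimal and $1\le k\le d-R-2$. Then $\Lambda_+$ is the closed convex hull of the corners of $K_e$. Consequently, $\Aut(K_e)\subseteq\Aut(\Lambda_+)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rolle}, a point of $\partial K_e\setminus\Lambda_+$ is a simple zero of $D_e^kp$, so the tangent cone there is a half-space. Hence all corners of $K_e$ lie in $\Lambda_+$.

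Let $B$ be a compact base of $\Lambda_+$, viewed as a convex body of dimension $n-1$. Its extreme points lie in $M_{k+2}\cap B$, which has dimension at most $n-3$ by Lemma~\ref{lem:min}. An extreme point that is not a corner of $\Lambda_+$ has a unique outer unit normal to $B$. These normals form a semialgebraic set of dimension at most $n-3$ in a sphere of dimension $n-2$. For each $\ell$ in the dense complement of this set, an extreme point maximizing $\langle\ell,\cdot\rangle$ over $B$ must be a corner. Comparing support functions, we see that $B$ is the closed convex hull of those extreme points that are corners of $\Lambda_+$.

It remains to show that each such point $x$ is a corner of $K_e$. The polynomial $D_e^kp_x$ has degree $\mult(x)-k\ge2$. By Lemma~\ref{lem:rolle}$(i)$, a point of rank zero with respect to $D_e^kp_x$ also has rank zero with respect to $p_x$. By Lemma~\ref{lem:loc}$(ii)$, the lineality space of $T_xK_e$ is thus contained in that of $T_x\Lambda_+$, which has codimension at least two.

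The last assertion follows because automorphisms permute corners.
\end{proof}

\subsection{Recovering the direction through localizations}
The next two lemmas require neither regularity nor minimality, so they can be applied to localizations.

\begin{lemma}[Monotonicity of roots]\label{lem:mono}
Let $f\in\Lambda_{++}$ and $u:=f-e$. For $\gamma\in[0,1]$, let $\alpha_1(\gamma)\ge\dots\ge\alpha_m(\gamma)$ be the roots of
\[
t\mapsto F(\gamma,t):=D^k_{e+\gamma u}p(u+te).
\]
Then $\alpha_j(0)\le\alpha_j(1)$ for each $j$, and equality implies $u+\alpha_j(0)e\in M_{k+1}$.
\end{lemma}
\begin{proof}
Fix $\gamma$ and put $\alpha:=\alpha_j(\gamma)$, $g:=e+\gamma u$, $w:=u+\alpha e$ and $\psi:=D_g^{k-1}p$. Suppose that $w\notin M_{k+1}$. Then $D_g\psi(w)=0$, while $\psi(w)\ne0$ by Lemma~\ref{lem:rolle}$(i)$. The logarithmic derivative of the real-rooted polynomial $t\mapsto\psi(w+tg)$ has negative derivative at $0$, so $\psi(w)D_g^2\psi(w)<0$.

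We have $(1-\gamma\alpha)u=w-\alpha g$ and $(1-\gamma\alpha)e=g-\gamma w$. By Euler's identity, the partial derivatives $F_\gamma=kD_u\psi(w)$ and $F_t=D_eD_g\psi(w)$ at $(\gamma,\alpha)$ satisfy
\[
(1-\gamma\alpha)F_\gamma=k(m+1)\psi(w),\qquad(1-\gamma\alpha)F_t=D_g^2\psi(w).
\]
Thus $F_t\ne0$ and $\alpha_j'(\gamma)=-F_\gamma/F_t>0$.

So the continuous function $\alpha_j$ has positive derivative wherever its value is outside the finite set $\{t\mid u+te\in M_{k+1}\}$. Such a function is nondecreasing, and it can be constant only if its value lies in that set.
\end{proof}

\begin{lemma}\label{lem:nec}
Let $f\in\Lambda_{++}$ satisfy $K_f=K_e$, and put $u:=f-e$. All eigenvalues below are taken along $e$.
\begin{enumerate}[$(i)$]
\item The smallest and the largest eigenvalue of $f$ each occur at least $k+1$ times.
\item Suppose that $u\in\partial\Lambda_+$ and $\rank(u)>0$. Then, for every $y\in\RR^n$, the smallest and the largest eigenvalue of $y$ with respect to $p_u$ each occur at least $k+1$ times.
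\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ The points $u+\alpha_1(0)e$ and $u+\alpha_1(1)e$ lie on $\partial K_e$ and $\partial K_f$, respectively, so they coincide. By Lemma~\ref{lem:mono} this point is in $M_{k+1}$, and by Lemma~\ref{lem:rolle}$(ii)$ it is in $\Lambda_+$. It differs from $f$ by a multiple of $e$, which proves the claim on the smallest eigenvalue. For the largest, use $-(u+\alpha_m(\gamma)e)$ with $\gamma=0,1$.

$(ii)$ Let $\nu:=\rank(u)$. By $(i)$, $u\in M_{k+1}$. Define $t(s)$ by $y+su+t(s)e\in\partial K_e$. By Lemma~\ref{lem:loc}, as $s\to\infty$ the point $y+t(s)e$ converges to a point $y_0\in y+\RR e$ on the boundary of $\Lambda_+(D_e^kp_u,e)$. The polynomial
\[
D_f^kp-D_e^kp=\sum_{j=1}^k\binom kjD_u^jD_e^{k-j}p
\]
vanishes on $\partial K_e=\partial K_f$. Evaluate it at $y+su+t(s)e$, divide by $s^{\nu-1}$ and let $s\to\infty$. By \eqref{eq:loc}, only the term $j=1$ survives, and we obtain $k\nu D_e^{k-1}p_u(y_0)=0$.

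Lemma~\ref{lem:rolle}, applied to $p_u$, now shows that $y_0$ lies in $\Lambda_+(p_u,e)$ and has multiplicity at least $k+1$ with respect to $p_u$. This is the claim on the smallest eigenvalue. Replacing $y$ by $-y$ gives the other one.
\end{proof}

\begin{proposition}\label{prop:lowrank}
Suppose that $\Lambda_+$ is regular and $p$ is minimal, and let $f\in\Lambda_{++}$ satisfy $K_f=K_e$. If $k\ge r$, or if $\Lambda_+$ is polyhedral, then $f\in\RR_+e$.
\end{proposition}
\begin{proof}
Suppose that $f\notin\RR_+e$, and rescale $f$ so that its smallest eigenvalue is $1$. Then $u:=f-e$ lies in $\partial\Lambda_+$ and has positive rank. Also $u\in M_{k+1}$ by Lemma~\ref{lem:nec}$(i)$.

If $\Lambda_+$ is polyhedral, then $p$ is a product of pairwise nonproportional linear forms, one for each facet. Up to a constant, $p_u$ is the product of those that vanish at $u$. A generic $y$ therefore has distinct eigenvalues with respect to $p_u$, contradicting Lemma~\ref{lem:nec}$(ii)$.

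If $k\ge r$, choose a nonzero $x\in\Lambda_+$ of rank at most $k$. By Lemma~\ref{lem:loc}, its eigenvalues with respect to any localization are nonnegative, and at most $k$ of them are positive. With respect to $p_u$ the largest one occurs at least $k+1$ times, so all of them vanish. By Lemma~\ref{lem:loc}$(iii)$, the number
\[
\theta:=\max\{t\mid u-tx\in\Lambda_+\},
\]
which exists because $\Lambda_+$ is pointed, is positive.

The point $v:=u-\theta x$ lies in the minimal face containing $u$, so $v\in M_{k+1}$. Taking tangent cones at $v$ in $K_e=K_f$ gives
\[
\Lambda_+(D_e^kp_v,e)=\Lambda_+(D_f^kp_v,f).
\]
By Lemma~\ref{lem:nec}$(i)$ for $p_v$, the largest eigenvalue of $f=e+v+\theta x$ with respect to $p_v$ occurs at least $k+1$ times. Since $p_v$ is invariant under translation by $v$, the same is true of $x$. As before, $x$ has rank zero with respect to $p_v$, so $v-\epsilon x\in\Lambda_+$ for some $\epsilon>0$. This contradicts the choice of $\theta$.
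\end{proof}

For $k=1$, the directions that give the same relaxation can be described in general.

\begin{proposition}\label{prop:first}
Let $k=1$ and consider the subspace
\begin{equation}\label{eq:U}
U:=\{v\in\RR^n\mid D_vp\text{ vanishes on }\partial K_e\}.
\end{equation}
For $f\in\Lambda_{++}$, we have $K_f=K_e$ if and only if $f\in U$.
\end{proposition}
\begin{proof}
Necessity is clear. Let $f\in U$ and $z\in\partial K_e$. If $z\in M_2$, then $z\in\Lambda_+\subseteq K_f$ and $D_fp(z)=0$, so $z\in\partial K_f$. Otherwise $p(z)\ne0$, and by interlacing $z$ has exactly one negative eigenvalue along $e$, hence also along $f$. Since $D_fp(z)=0$, interlacing shows that $0$ is the largest root of $t\mapsto D_fp(z+tf)$, so again $z\in\partial K_f$. Each line parallel to $e$ meets both boundaries exactly once, so $K_f=K_e$.
\end{proof}

\subsection{Relaxations of order at least two}
In this subsection $\Lambda_+$ is regular, $p$ is minimal, $2\le k\le d-2$, and
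\[
\psi:=D_e^{k-1}p.
\]
We show that $\psi$ is unbounded on certain plane curves. We then derive the opposite conclusion from the equality of two relaxations.

Fix a vector $u$ linearly independent of $e$, and let $L:=\operatorname{span}\{e,u\}$. Call $y$ \emph{admissible} if
\[
y\in\partial K_e,\qquad p(y)\ne0,\qquad y\notin L.
\]
By Lemma~\ref{lem:min}$(i)$, the lines parallel to $e$ that contain no admissible point fill a set of dimension at most $n-1$. By Lemma~\ref{lem:rolle}, an admissible $y$ lies outside $\Lambda_+$, is a simple zero of $D_e^kp$, and satisfies $\psi(y)\ne0$.

Given such a $y$, identify $(s,t)\in\RR^2$ with $y+su+te$. Let $h\in\RR[s,t]$ be the irreducible factor of $D_e^kp(y+su+te)$ that vanishes at the origin, and let $C$ be its real zero set. Near $y$, the curve $C$ coincides with $\partial K_e\cap(y+L)$. We may take $h$ monic in $t$, and $h(s,\cdot)$ is real-rooted for each real $s$. We use two properties.
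\begin{enumerate}[(C1)]
\item A polynomial vanishing at infinitely many points of $C$ is divisible by $h$.
\item A polynomial $g$ that is bounded on $C\cap\{s\ge0\}$ is constant on $C$.
\end{enumerate}
The first is B\'ezout's theorem. For the second, the elementary symmetric functions of the values of $g(s,\cdot)$ at the roots of $h(s,\cdot)$ are polynomials in $s$. They are bounded for $s\ge0$, hence constant. So $g$ takes finitely many values on $C$, and (C1) applies to $g$ minus one of them.

\begin{lemma}\label{lem:unb}
If $y$ is admissible, then $\psi$ is unbounded on $C\cap\{s\ge0\}$ and is not constant on any arc of $C$.
\end{lemma}
\begin{proof}
Otherwise, by (C1) or (C2), $\psi$ equals the constant $\beta:=\psi(y)\ne0$ on $C$. Since $D_e\psi=0$ on $C$, real-rootedness gives $D_e^2\psi\ne0$ there. So $C$ is locally a smooth graph $t=T(s)$, and differentiating $\psi$ along it gives $D_u\psi=0$ on $C$.

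Let $\chi:=D_e^{k-2}p$. For $v\in\Lambda_{++}$ we have the standard Wronskian inequality (see \cite{KPV15})
\begin{equation}\label{eq:wr}
\psi\,D_v\chi-\chi\,D_v\psi\ge0\quad\text{on }\RR^n.
\end{equation}
Indeed, $\chi$ has no zeros in $\RR^n+i\Lambda_{++}$. Hence, for real $z$, the rational function $t\mapsto(D_v\chi/\chi)(z+te)$ maps the upper half-plane to the lower one, and its derivative on the real axis is nonpositive. Taking $v=e\pm\epsilon u$ in \eqref{eq:wr}, with $\epsilon>0$ small, gives $\beta(\beta\pm\epsilon D_u\chi)\ge0$ on $C$. Thus $D_u\chi$ is bounded on $C$.

The polynomial $\chi$ is bounded on $C$ as well. If $z\in C$ and $\chi(z)\ne0$, write
\[
\chi(z+te)=\chi(z)\prod_{i=1}^{m+2}(1+a_it)
\]
with real $a_i$. The coefficients of $t$ and $t^2$ are $\beta$ and $0$, so $\sum a_i^2=\beta^2/\chi(z)^2$. The leading coefficient is $\chi(e)$, whence $|\chi(z)|^{m+1}\le|\beta|^{m+2}/\chi(e)$.

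By (C2), both $\chi$ and $D_u\chi$ are constant on $C$. Differentiating $\chi$ along $C$ gives $D_u\chi+\beta T'=0$, so $T'$ is constant. Thus $y$ is in the relative interior of a segment in $\partial K_e$ whose direction lies in $L$. As $y\notin L$, the minimal face of $K_e$ containing $y$ has dimension at least two. Lemma~\ref{lem:rolle}$(iii)$ gives $y\in\Lambda_+$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:finite}
The set $\{f\in\Lambda_{++}\mid K_f=K_e\}$ is a finite union of rays.
\end{proposition}
\begin{proof}
Its intersection with $\{p=1\}$ is semialgebraic. If that intersection is infinite, it contains a smooth curve $f(\gamma)$ with $u:=f'(0)\ne0$. We may replace $e$ by $f(0)$. Since $D_up(e)=0\ne D_ep(e)$, the vectors $u$ and $e$ are independent.

For $z\in\partial K_e$ we have $D_{f(\gamma)}^kp(z)=0$ for all $\gamma$, and differentiation at $\gamma=0$ gives $D_u\psi(z)=0$. Also $D_e\psi(z)=0$. So for an admissible $y$, the polynomial $\psi$ is constant on an arc of $C$ through $y$. This contradicts Lemma~\ref{lem:unb}.
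\end{proof}

Comparing two isolated directions requires an estimate at infinity. Let $\sigma_j$ denote the $j$-th elementary symmetric polynomial in $d$ variables.

\begin{lemma}\label{lem:sym}
There is $\eta>0$, depending only on $d$ and $k$, with the following property. If $a\in\RR^d$ satisfies $|a_1|\ge\dots\ge|a_d|>0$ and $\sigma_k(a)=0$, then $|\sigma_{k-1}(a)|\ge\eta|a_1\cdots a_{k-1}|$.
\end{lemma}
\begin{proof}
For $\xi\in[-1,1]^d$, the polynomial $\prod_{i<k}(t+\xi_i)\prod_{i\ge k}(1+\xi_it)$ is real-rooted, has degree at least $k-1$, and vanishes at $0$ to order at most $k-1$. By interlacing, its coefficients of $t^{k-1}$ and $t^k$ are not both zero. By compactness, the sum of their absolute values is at least some $\eta>0$. Now scale $a$ so that $|a_{k-1}|=1$, and take $\xi_i=1/a_i$ for $i<k$ and $\xi_i=a_i$ for $i\ge k$.
\end{proof}

\begin{lemma}\label{lem:inf}
Let $u\in\Lambda_+$, $f:=e+u$ and $y\in\RR^n$. For a fixed $j$, let $T(s)$ be the $j$-th largest root of $t\mapsto D_e^kp(y+su+te)$, and put $z(s):=y+su+T(s)e$. Suppose that $D_f^kp(z(s))=0$ and $p(z(s))\ne0$ for large $s$, and that $\lim_{s\to\infty}z(s)/s\in M_{k+1}$. Then:
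\begin{enumerate}[$(i)$]
\item $\psi(z(s))$ is bounded as $s\to\infty$;
\item for large $s$, the point $z(s)$ has equally many negative eigenvalues with respect to $D_e^kp$ and $D_f^kp$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Rellich's theorem, the roots of a monic real-rooted polynomial whose coefficients are analytic in one real parameter can be chosen analytic \cite[Theorem~5.1]{AKLM98}. Apply this to $p(u+\epsilon y+te)$ at $\epsilon=1/s=0$. For large $s$ we get
\[
p(y+su+te)=p(e)\prod_{i=1}^d(t-\tau_i(s)),
\]
where $\tau_i(s)/s$ is analytic in $1/s$. In particular, $\tau_i=c_is+O(1)$, $\tau_i'\to c_i$ and $\tau_i''=O(s^{-3})$. In the same way $T(s)/s$ is analytic in $1/s$, say $T=cs+O(1)$. Since $u\in\Lambda_+\subseteq K_e$, we have $c_i\le0$ and $c\le0$.

The eigenvalues of $z(s)$ along $e$ are $\lambda_i:=T-\tau_i$. They are nonzero and meromorphic in $1/s$, so $\lambda_i'/\lambda_i=O(1/s)$. By hypothesis, $c_i=c$ for at least $k+1$ indices, and for these $\lambda_i=O(1)$.

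\emph{The eigenvalues along $f$.} Put $H_i(s):=s-\tau_i(s)$, so that $H_i'\to1-c_i\ge1$. When $s-\mu$ is large,
\[
p(z(s)-\mu f)=p(e)\prod_{i=1}^d\bigl(H_i(s-\mu)-s+T(s)\bigr).
\]
For large $s$, the $i$-th factor has a simple zero $\mu_i$ with $(s-\mu_i)/s\to(1-c)/(1-c_i)>0$. So $\mu_1,\dots,\mu_d$ are all the eigenvalues of $z(s)$ along $f$, and
\[
\lambda_i=H_i(s)-H_i(s-\mu_i)=H_i'(s)\mu_i+O(s^{-3}\mu_i^2).
\]
In particular, $\lambda_i/\mu_i\to1-c_i>0$. Put $a_i:=1/\lambda_i$, $b_i:=1/\mu_i$ and $\kappa:=1-T'$, which tends to $1-c>0$. As $H_i'=\kappa+\lambda_i'$, division by $\lambda_i\mu_i$ gives
\begin{equation}\label{eq:ab}
b=\kappa(a+\delta),\qquad\delta_i=\frac{\lambda_i'}{\kappa\lambda_i}+O(s^{-3})=O(1/s).
\end{equation}

For each $l$ we have $D_e^lp(z)=l!\,p(z)\sigma_l(a)$ and $D_f^lp(z)=l!\,p(z)\sigma_l(b)$. Hence $\sigma_k(a)=\sigma_k(a+\delta)=0$. Let $S:=\sigma_{k-1}(a)$. At least $k+1$ of the $|a_i|$ stay bounded away from zero. By Lemma~\ref{lem:sym}, it follows that $S\ne0$ and
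\begin{equation}\label{eq:prod}
\prod_{i\in I}|a_i|=O(|S|)\qquad\text{whenever }|I|\le k-1.
\end{equation}

\emph{Proof of $(i)$.} Expand $\sigma_k(a+\delta)-\sigma_k(a)=0$ in powers of $\delta$. By \eqref{eq:ab} and \eqref{eq:prod},
\[
\sum_i\partial_i\sigma_k(a)\frac{\lambda_i'}{\lambda_i}=O(|S|s^{-2}).
\]
On the other hand, $\psi(z)=(k-1)!\,p(e)\,S\prod_i\lambda_i$. Using $a_i'=-a_i\lambda_i'/\lambda_i$ and the identity $\sigma_{k-1}-a_i\partial_i\sigma_{k-1}=\partial_i\sigma_k$, we obtain
\[
\frac d{ds}\log|\psi(z(s))|=\frac1S\sum_i\partial_i\sigma_k(a)\frac{\lambda_i'}{\lambda_i}=O(s^{-2}).
\]
This is integrable at infinity, which proves $(i)$.

\emph{Proof of $(ii)$.} For $\theta\in[0,1]$, let $P_\theta(t)$ be the $(k-1)$-th derivative of $\prod_i(1+(a_i+\theta\delta_i)t)$. It is real-rooted. Its degree does not depend on $\theta$, because $a_i$ and $b_i$ have the same sign. By \eqref{eq:prod}, $P_\theta(0)=(k-1)!\,S(1+O(1/s))$ uniformly in $\theta$, and this is nonzero for large $s$. So $P_0$ and $P_1$ have the same number $N$ of positive roots.

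Since $P_0'(0)=P_1'(0)=0$, interlacing shows that $P_0'$ and $P_1'$ both have $N-1$ positive roots. These count the negative eigenvalues of $z(s)$ with respect to $D_e^kp$ and $D_f^kp$, respectively.
\end{proof}

\begin{proposition}\label{prop:codim}
Suppose that $\dim M_{k+2}\le n-3$. If $f\in\Lambda_{++}$ and $K_f=K_e$, then $f\in\RR_+e$.
\end{proposition}
\begin{proof}
Otherwise we may rescale $f$ so that $u:=f-e$ is a nonzero point of $\partial\Lambda_+$. Since $\dim(M_{k+2}+L)\le n-1$, there is an admissible $y$ such that $y+L$ misses $M_{k+2}$. By Lemma~\ref{lem:rolle}$(i)$, for every real $s$ the polynomials
\begin{equation}\label{eq:two}
t\mapsto D_e^kp(y+su+te),\qquad t\mapsto D_f^kp(y+su+te)
\end{equation}
have only simple roots. Since $D_f^kp$ vanishes on $\partial K_e$, it vanishes on $C$ by (C1). Also by (C1), $p$ has only finitely many zeros on $C$.

The curve $C$ is the union of the graphs of the ordered roots of $h(s,\cdot)$. Let $T:\RR\to\RR$ be one of these roots and put $z(s):=y+su+T(s)e$. By simplicity and continuity, there are indices $j,j'$, independent of $s$, such that $T(s)$ is the $j$-th largest root of the first polynomial in \eqref{eq:two} and the $j'$-th largest root of the second. With the notation of Lemma~\ref{lem:mono}, the limits of $z(s)/s$ as $s\to\pm\infty$ are
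\begin{align*}
w_+&=u+\alpha_j(0)e=u+\alpha_{j'}(1)e,\\
w_-&=u+\alpha_{m+1-j}(0)e=u+\alpha_{m+1-j'}(1)e.
\end{align*}

If $j'\le j$, then $\alpha_j(0)\le\alpha_j(1)\le\alpha_{j'}(1)=\alpha_j(0)$, so $w_+\in M_{k+1}$ by Lemma~\ref{lem:mono}. If $j'>j$, the same reasoning gives $w_-\in M_{k+1}$. Lemma~\ref{lem:inf}$(ii)$ then applies to the curve $s\mapsto-z(-s)$ in the plane $-y+L$ and yields $m-j=m-j'$, which is impossible.

Thus $w_+\in M_{k+1}$, and $\psi(z(s))$ is bounded for $s\ge0$ by Lemma~\ref{lem:inf}$(i)$. This holds for each root $T$, contradicting Lemma~\ref{lem:unb}.
\end{proof}

\subsection{The automorphism group}
We can now assemble the main result.

\begin{theorem}\label{thm:main}
Let $\Lambda_+=\Lambda_+(p,e)\subseteq\RR^n$ be a regular hyperbolicity cone, where $p$ is minimal and has degree $d$. Let $r$ and $R$ be the smallest and largest ranks of its extreme rays, and let $1\le k\le d-R-2$. Then
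\[
G_e\subseteq\Aut(\Lambda_+^{(k)})\subseteq\Aut(\Lambda_+),
\]
and the following statements hold.
\begin{enumerate}[$(i)$]
\item We have $\Aut(\Lambda_+^{(k)})=G_e$ under any one of these conditions:
\begin{enumerate}[(a)]
\item $k\ge r$;
\item $k\ge2$ and $\dim M_{k+2}\le n-3$;
\item $\Lambda_+$ is polyhedral.
\end{enumerate}
\item If $k\ge2$, then $G_e$ has finite index in $\Aut(\Lambda_+^{(k)})$.
\item If $k=1$, then $\Aut(\Lambda_+^{(1)})=\{A\in\Aut(\Lambda_+)\mid Ae\in U\}$, with $U$ as in \eqref{eq:U}.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:cone} and Lemma~\ref{lem:min}$(ii)$ give
\[
\Aut(\Lambda_+^{(k)})=\{A\in\Aut(\Lambda_+)\mid K_{Ae}=K_e\}.
\]
The two inclusions follow. Propositions~\ref{prop:lowrank} and \ref{prop:codim} give $(i)$. By Proposition~\ref{prop:finite}, for $k\ge2$ the ray $\RR_+e$ has a finite orbit under $\Aut(\Lambda_+^{(k)})$. Its stabilizer is $G_e$, which gives $(ii)$. Proposition~\ref{prop:first} gives $(iii)$.
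\end{proof}

The next two examples show that the restrictions on $k$ are needed.

\begin{example}[The upper bound is optimal]\label{ex:polygon}
Let $R\ge1$, $N:=R+2$, $d\ge N$ and $\zeta:=\exp(2\pi i/N)$. On $\RR\times\mathbb C\times\RR^{d-N}$ put
\[
p(t,w,x):=\prod_{j=1}^N\bigl(t-\operatorname{Re}(\zeta^jw)\bigr)\prod_{l=1}^{d-N}x_l,\qquad e:=(1,0,(1,\dots,1)).
\]
Then $\Lambda_+$ is the product of an orthant and the cone over a regular $N$-gon, and $p$ is minimal. The eigenvalues are the $d$ linear factors, and the largest rank of an extreme ray is $N-2=R$.

The power sums of the eigenvalues of degree less than $N$ depend on $w$ only through $|w|$. By Newton's identities, so does $D_e^kp$ when $d-k<N$. Hence, for every $k$ with $d-R-1\le k\le d-1$, all rotations of $w$ preserve $\Lambda_+^{(k)}$, and $\Aut(\Lambda_+^{(k)})\not\subseteq\Aut(\Lambda_+)$. The case $R=2$, $d=4$ is the $\ell_1$-cone of \cite[Example~3.16]{IL23}.
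\end{example}

\begin{example}[The first relaxation is exceptional]\label{ex:sdd}
For a real symmetric $3\times3$ matrix $X$, let $\bar X$ be obtained by reversing the signs of the off-diagonal entries. Let $e=I$ and
\[
p(X):=\det X\det\bar X=P(X)^2-4(x_{12}x_{13}x_{23})^2,
\]
where $P(X):=x_{11}x_{22}x_{33}-x_{11}x_{23}^2-x_{22}x_{13}^2-x_{33}x_{12}^2$. The cone is $\Lambda_+=\{X\mid X\succeq0,\ \bar X\succeq0\}$. If $X$ has diagonal entries $2$ and off-diagonal entries $-1$, then $X\succeq0$ is singular while $\bar X\succ0$. By symmetry, neither irreducible factor of $p$ can be dropped, so $p$ is minimal.

The cone is generated by the matrices $vv^T$ where $v$ has at most two nonzero entries (compare \cite{BCPT05}). These matrices lie in $\Lambda_+$ and generate a closed cone. For the converse, by density and sign changes it suffices to treat $X\succeq0$ with negative off-diagonal entries. The Perron--Frobenius theorem gives a positive vector $w$ with $Xw\ge0$. Then $\operatorname{Diag}(w)X\operatorname{Diag}(w)$ is diagonally dominant, so it is a sum of such matrices, and so is $X$.

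It follows that $r=R=2$ and $d-R-2=2$, so \eqref{eq:main} holds for $k=2$. For $k=1$ we have $D_ep=2P\,D_eP$, hence $\Lambda_+^{(1)}=\Lambda_+(P,I)$. This cone is preserved by $X\mapsto DXD$ for every positive diagonal $D$, so $G_e$ has infinite index in $\Aut(\Lambda_+^{(1)})$.

Thus condition (a) cannot be weakened to $k\ge r-1$, and $(ii)$ fails for $k=1$. Moreover, $X\in M_3$ forces $X$ or $\bar X$ to have matrix rank at most one, so $\dim M_3\le3=n-3$. The requirement $k\ge2$ in (b) is therefore needed too.
\end{example}

\section{Applications}\label{sec:app}
For two classical families, the range of $k$ can be expressed without computing any ranks. In both cases $p$ is the minimal polynomial and $e$ is an arbitrary interior point.

\subsection{Polyhedral and homogeneous cones}
\begin{corollary}\label{cor:poly}
If $\Lambda_+\subseteq\RR^n$ is a regular polyhedral cone, then $\Aut(\Lambda_+^{(k)})=G_e$ for $1\le k\le n-3$.
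\end{corollary}
\begin{proof}
Each extreme ray lies on at least $n-1$ facets, so $d-R\ge n-1$. Apply condition (c) of Theorem~\ref{thm:main}.
\end{proof}

A regular cone is \emph{homogeneous} if its automorphism group is transitive on its interior. Such cones are hyperbolicity cones \cite{Gu97}. Their rank $\rho$ in the sense of Vinberg can be smaller than $d$ \cite{GIL24}.

\begin{corollary}\label{cor:hom}
If $\Lambda_+$ is a regular homogeneous cone of rank $\rho$, then $\Aut(\Lambda_+^{(k)})=G_e$ for $1\le k\le\rho-3$.
\end{corollary}
\begin{proof}
By \cite[Theorem~3.8]{GIL25}, every face is carried by an automorphism to a principal face. The principal faces can be indexed by the subsets of $\{1,\dots,\rho\}$ so that they increase strictly with the subset, from $\{0\}$ to $\Lambda_+$. Each extreme ray is therefore the first member of a strictly increasing chain of $\rho$ faces. The multiplicity decreases strictly along the chain, so $d-R\ge\rho-1$.

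By Rothaus' construction \cite{Ro66}, in suitable linear coordinates
\[
\Lambda_{++}=\{(\xi,w,y)\mid y\in\Omega,\ \xi>w^T\Phi(y)^{-1}w\}.
\]
Here $\Omega$ is an open homogeneous cone, and $\Phi$ is a linear map into symmetric matrices that is positive definite on $\Omega$; the variable $w$ may be absent. If $q$ is the minimal polynomial of $\operatorname{cl}\Omega$, then
\[
q(y)\det\begin{pmatrix}\xi&w^T\\w&\Phi(y)\end{pmatrix}
\]
vanishes on $\partial\Lambda_+$ and has degree one in $\xi$. Since $p$ divides it, the point $(1,0,0)\in\Lambda_+$ has rank one. Thus $r=1$, and condition (a) of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Non-homogeneity and the Lyapunov rank}
The first assertion below extends \cite[Corollary~4.7]{IL23}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the cone $\Lambda_+^{(k)}$ is not homogeneous. If $k\ge2$, its Lyapunov rank equals $\dim G_e$.
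\end{corollary}
\begin{proof}
The orbit of $e$ stays in $\Lambda_{++}$, whereas the interior of $\Lambda_+^{(k)}$ also contains the points of $\partial\Lambda_+$ of multiplicity one. The second assertion follows from Theorem~\ref{thm:main}$(ii)$.
\end{proof}

\section{Some open questions}\label{sec:open}
Theorem~\ref{thm:main} leaves two matters unsettled.
\begin{itemize}
\item \emph{Is the index in Theorem~\ref{thm:main}$(ii)$ always one?} We have not proved this. A counterexample would be a nonpolyhedral cone with $2\le k<r$ and $\dim M_{k+2}=n-2$. By Lemma~\ref{lem:nec}$(i)$ it would also satisfy $d\ge2k+2$. The condition on $M_{k+2}$ is used only in Proposition~\ref{prop:codim}, to keep the indices $j$ and $j'$ constant along a branch.
\item \emph{Which cones gain automorphisms when $k>d-R-2$?} Example~\ref{ex:polygon} rules out a better bound in terms of $d$ and $R$ alone, but it does not classify the cones for which the inclusion $\Aut(\Lambda_+^{(k)})\subseteq\Aut(\Lambda_+)$ fails.
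\end{itemize}

\end{document}
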